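# OPTIMAL PARAMETER SEQUENCES FOR THE HERMITIAN AND SKEW-HERMITIAN SPLITTING ITERATION ON SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

With its best fixed parameter, the Hermitian/skew-Hermitian splitting (HSS) iteration for the Poisson equation in div-grad form has convergence factor $1-\Theta(h^{1/2})$. We optimize the same iteration, with exact inner solves, over sequences of parameters. We work in the Fourier model, where the frequencies fill an interval from a fixed $k_{\min}>0$ to $k_{\max}\propto1/h$. Cycles of two or three parameters do not change the exponent. For each fixed $J\ge4$, the best cycle of $J$ parameters has factor $1-(C_J+o(1))h^{1/(2J-4)}$, with an explicit constant $C_J$. If the length is free, the least number of steps that reduces the error by a fixed factor $\varepsilon$ is asymptotic to $\nu(\varepsilon)\log(1/h)$, where $\nu$ is a ratio of elliptic integrals. In the residual norm, the logarithmic count extends to every Hermitian positive definite (1,1) block with fixed spectral bounds, with no commutativity assumption. There we obtain the constant $\nu(\varepsilon^2)<2\nu(\varepsilon)$, which is optimal among sequences with no parameter below the upper spectral bound.

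*AMS subject classification:* 65F10, 65N22, 41A20.

*Key words:* HSS iteration, saddle-point problems, parameter cycles, rates of convergence, Zolotarev problems.

## 1 Introduction.

Mixed discretizations of elliptic equations lead to linear systems

$$\begin{bmatrix}A&B^*\\B&O\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}.\tag{1.1}$$

In this paper $A$ is Hermitian positive definite and $B$ has full row rank. The HSS iteration of Bai, Golub and Ng [3] then converges for every fixed value of its parameter $\alpha>0$; see [6]. Benzi, Gander and Golub [5] found the best value for the Poisson equation, where $A=I$ and the singular values of $B$ range over an interval $[k_{\min},k_{\max}]$ with $k_{\max}$ of order $1/h$. Their optimal convergence factor is $1-\Theta(h^{1/2})$, so each digit of accuracy takes of the order of $h^{-1/2}$ steps.

We show that the same iteration is much faster when $\alpha$ changes from step to step, and we determine by how much. For the model problem of [5], with $k_{\min}$ fixed and $k_{\max}\to\infty$, the best cycle of fixed length $J\ge4$ has convergence factor

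$$1-4\Big(\frac{1+k_{\min}}{4k_{\max}}\Big)^{1/(2J-4)}(1+o(1)),$$

while shorter cycles keep the exponent $1/2$ (Theorem 3.7). With no limit on the length, $(\nu(\varepsilon)+o(1))\log k_{\max}$ steps are necessary and sufficient to reduce the error by a fixed factor $\varepsilon\in(0,1)$ (Theorem 3.10). Here

$$\nu(\varepsilon)=\frac{\mathrm K'(\varepsilon)}{\pi\,\mathrm K(\varepsilon)},\qquad \mathrm K'(\varepsilon)=\mathrm K\big(\sqrt{1-\varepsilon^2}\big),\tag{1.2}$$

and $\mathrm K(\varepsilon)$ is the complete elliptic integral of the first kind with modulus $\varepsilon$. Theorem 4.3 extends the logarithmic count, for the residual, to every $A$ with fixed spectral bounds. Its leading constant $\nu(\varepsilon^2)$ does not depend on those bounds.

Later work on the choice of parameters for (1.1) has mostly kept them constant. It includes preconditioned and two-parameter variants [2, 4, 8], quasi-optimal parameters for general $A$ [1], and eigenvalue bounds [17]. Variable parameters are studied in [14] for positive definite systems, a class that does not contain (1.1). We know of no earlier improvement of the exponent $1/2$ for the iteration itself. Mesh-independent convergence can be had by changing the method, for instance by Krylov acceleration [5], and we do not claim to outperform such methods.

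Parameter cycles are classical for ADI [16, 18]. They have also been used for mixed methods split by coordinate direction [7], and Gander and Golub [11] used them to weaken the $h$-dependence of an optimized Schwarz method. In those model problems the step matrices commute. The HSS step matrices do not, even when $A=I$, and our constructions depend on the order of the parameters. The alternating sum of phases in Lemma 3.9 comes from the theory of phase-splitting networks [9] and from Zolotarev's problems; see [12]. Other borrowed tools are credited where they are used.

## 2 The HSS iteration with variable parameters.

After a change of sign in the second block row, (1.1) becomes $\mathcal A\mathbf x=\mathbf b$ with $\mathcal A=\mathcal H+\mathcal S$ and

$$\mathcal H=\begin{bmatrix}A&O\\O&O\end{bmatrix},\qquad\mathcal S=\begin{bmatrix}O&B^*\\-B&O\end{bmatrix}.$$

We write $\alpha$ for $\alpha I$, and all norms are Euclidean. Given positive parameters $\alpha_1,\alpha_2,\dots$, step $\ell$ of the iteration is

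$$\begin{cases}(\alpha_\ell+\mathcal H)\,\mathbf x^{\ell-1/2}=(\alpha_\ell-\mathcal S)\,\mathbf x^{\ell-1}+\mathbf b,\\ (\alpha_\ell+\mathcal S)\,\mathbf x^{\ell}=(\alpha_\ell-\mathcal H)\,\mathbf x^{\ell-1/2}+\mathbf b,\end{cases}\tag{2.1}$$

with both systems solved exactly. A step with parameter $\alpha$ multiplies the error by

$$\mathcal T_\alpha=(\alpha+\mathcal S)^{-1}(\alpha-\mathcal H)(\alpha+\mathcal H)^{-1}(\alpha-\mathcal S).\tag{2.2}$$

The identity $(\alpha+\mathcal H)(\alpha+\mathcal S)-(\alpha-\mathcal H)(\alpha-\mathcal S)=2\alpha\mathcal A$ shows that it multiplies the residual by

$$\mathcal R_\alpha=\mathcal A\mathcal T_\alpha\mathcal A^{-1}=(\alpha-\mathcal H)\,\mathcal U_\alpha\,(\alpha+\mathcal H)^{-1},\tag{2.3}$$

where $\mathcal U_\alpha=(\alpha-\mathcal S)(\alpha+\mathcal S)^{-1}$ is unitary. We often use, without comment, that contractions $X_j,Y_j$ satisfy

$$\|X_N\cdots X_1-Y_N\cdots Y_1\|\le\sum_j\|X_j-Y_j\|.$$

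## 3 Analysis at the continuous level.

For the Poisson equation $A=I$. A Fourier transform, or in the discrete case a singular value decomposition of $B$, splits $\mathcal H$ and $\mathcal S$ unitarily into blocks

$$H=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad S=\begin{bmatrix}0&k\\-k&0\end{bmatrix},$$

where $k$ is the length of the frequency vector or a singular value. Let $T_\alpha=T_\alpha(k)$ be the corresponding block of (2.2), and put

$$P(k)=T_{\alpha_J}\cdots T_{\alpha_1},\qquad c_\alpha=\frac{\alpha-1}{\alpha+1}.$$

The null space of $B$ gives additional scalar blocks, on which a step acts as $c_\alpha$. By Lemma 3.1 below, their contribution is $|\det P(k)|\le\rho(P(k))$, so they can be ignored in every space dimension.

We study the two quantities

$$\rho_J^*=\inf_{\alpha_1,\dots,\alpha_J>0}\ \max_{k_{\min}\le k\le k_{\max}}\rho(P(k)),\tag{3.1}$$

$$N^*(\varepsilon)=\min\Big\{J:\ \max_{k_{\min}\le k\le k_{\max}}\|P(k)\|\le\varepsilon\ \text{ for some }\alpha_1,\dots,\alpha_J>0\Big\}.\tag{3.2}$$

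Throughout, $k_{\min}>0$ is fixed and $k_{\max}\to\infty$. The case $J=1$ of (3.1) is the problem solved in [5].

Let $R(\phi)$ be the counterclockwise rotation by $\phi$, and set

$$G=R(\pi/2),\quad F=\operatorname{diag}(-1,1),\quad E_1=\operatorname{diag}(1,0),\quad E_2=\operatorname{diag}(0,1).$$

Then $FR(\phi)F=R(-\phi)$. We define the *angle* of a parameter $\alpha$ at the frequency $k$ to be $\psi=\arctan(k/\alpha)$ if $\alpha>k$, and $\psi=-\arctan(\alpha/k)$ if $\alpha\le k$.

**LEMMA 3.1.** With $\phi=\arctan(k/\alpha)$,

$$T_\alpha=R(\phi)\operatorname{diag}(c_\alpha,1)R(\phi)=\frac{\alpha R(2\phi)+F}{1+\alpha}.\tag{3.3}$$

Hence $\|T_\alpha\|\le1$, $\det T_\alpha=c_\alpha$, and

$$\|T_\alpha-R(2\phi)\|\le2/\alpha,\qquad\|T_\alpha-F\|\le2\alpha.\tag{3.4}$$

In terms of the angle $\psi$,

$$T_\alpha=\begin{cases}R(\psi)\operatorname{diag}(c_\alpha,1)R(\psi),&\alpha>k,\\-R(\psi)\operatorname{diag}(1,c_\alpha)R(\psi),&\alpha\le k.\end{cases}\tag{3.5}$$

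PROOF. We have $\alpha-S=(\alpha^2+k^2)^{1/2}R(\phi)$ and $(\alpha+S)^{-1}=(\alpha^2+k^2)^{-1/2}R(\phi)$. Also $\operatorname{diag}(c_\alpha,1)=(\alpha I+F)/(1+\alpha)$ and $R(\phi)FR(\phi)=F$. This gives (3.3) and its consequences. For $\alpha\le k$ use $\phi=\psi+\pi/2$ and $G\operatorname{diag}(c,1)G=-\operatorname{diag}(1,c)$. ∎

Thus a very large parameter acts as a rotation and a very small one as a reflection. Two reflections reverse the rotations between them, and this is what a good cycle exploits.

We begin with the limits on what a cycle can do. Fix a cycle of length $J$ and write

$$\max_{k_{\min}\le k\le k_{\max}}\rho(P(k))=1-\delta,\qquad D=\det P=\prod_jc_{\alpha_j},\qquad\tau=1-D.$$

We may assume $\delta>0$. Call a parameter *small* if it is less than 1 and *large* otherwise. Since $|D|\le1-\delta$ and $|D|\le|c_{\alpha_j}|$,

$$\delta\le\tau\le2,\qquad\alpha_j\le\tau\ \text{ for small }\alpha_j,\qquad\frac2{1+\alpha_j}\le\tau\ \text{ for large }\alpha_j.\tag{3.6}$$

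Up to Theorem 3.7, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $J$ and $k_{\min}$. The next lemma says that the parameters cannot leave wide gaps.

**LEMMA 3.2.** There is a constant $M=M(J,k_{\min})$ with the following property. For every $x_0\ge\tau$ there are $r\ge0$ large parameters $x_1,\dots,x_r$ of the cycle such that

$$x_{i-1}<x_i\le\frac{M^2x_{i-1}}{\delta\tau}\quad(1\le i\le r),\qquad k_{\max}\le\frac{Mx_r}{\sqrt{\delta\tau}}.$$

PROOF. Let $M\ge\max\{2,k_{\min}\}$ and $x\ge\tau$, and put $\eta=\sqrt{\delta\tau}/M<1$, $k=x/\eta$ and $y=x/\eta^2$. Then $k\ge M$ and $y\ge M^2/\delta$. It suffices to show that, for $M$ large enough, $k<k_{\max}$ forces a parameter into $(x,y]$. Such a parameter is large by (3.6), and we can repeat the argument starting from it until the process stops.

Suppose there is no such parameter. Then all angles at $k$ are at most $\eta$ in modulus. Insert $R(\psi)=I+\psi G+O(\psi^2)$ into (3.5). The terms of $P(k)$ that are linear in the angles have zero diagonal. So for a suitable sign $\sigma$,

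$$\operatorname{tr}(\sigma P)=D_++D_-+O(\eta^2),\qquad D_+=\prod_{\alpha_j>y}c_{\alpha_j},\quad D_-=\prod_{\alpha_j\le x}c_{\alpha_j}.$$

Here $D_+D_-=D$, $\;0\le1-D_+\le2J\delta/M^2$, and $0\le1-D_-\le\tau+(1-D_+)\lesssim\tau$. Therefore

$$\det(I-\sigma P)=(1-D_+)(1-D_-)+O(\eta^2)=O(\delta\tau/M^2).$$

On the other hand, the eigenvalues $\lambda_1,\lambda_2$ of $\sigma P$ satisfy $|1-\lambda_i|\ge\delta$ and $|1-\lambda_1|+|1-\lambda_2|\ge|1-\lambda_1\lambda_2|=\tau$. Hence $|\det(I-\sigma P)|\ge\delta\tau/2$, a contradiction for large $M$. ∎

The following estimate is an elementary case of the resolvent bounds in [10].

**LEMMA 3.3.** If $X$ is $2\times2$ with $\|X\|\le1$ and $\rho(X)\le1-\delta$, then $\|v-Xv\|\ge\delta\|v\|/3$ for all $v$.

PROOF. Take $X$ in Schur form, with diagonal entries $\lambda_1,\lambda_2$ and off-diagonal entry $b$. The inequality $\det(I-X^*X)\ge0$ gives

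$$|b|^2\le(1-|\lambda_1|^2)(1-|\lambda_2|^2)\le4(1-|\lambda_1|)(1-|\lambda_2|).$$

So $(I-X)^{-1}$ has diagonal entries of modulus at most $1/\delta$ and an off-diagonal entry of modulus at most $2/\delta$. ∎

With fewer than two reflections, the rotations cancel at some frequency in each wide gap. This gives a stronger restriction.

**LEMMA 3.4.** If $J\ge3$ and at most one parameter is small, then $k_{\max}\lesssim\delta^{1-J}$.

PROOF. Sort the parameters as $a_1\le\dots\le a_J$, so that $a_2\ge1$. We first show that whenever $x=a_i\ge1$ and $y=a_{i+1}$,

$$k_{\max}\lesssim\frac x\delta\qquad\text{or}\qquad y\lesssim x+\frac{1+x/a_2}{\delta}.\tag{3.7}$$

By Lemma 3.2 with $x_0=2x$, either the first alternative holds or $y\lesssim x/(\delta\tau)$. If $a_2\le3$, then $\tau\ge1/2$ by (3.6), and (3.7) follows. So let $a_2>3$ and $y\lesssim x/\delta^2$.

Put $\eta=2^{J+1}\sqrt{x/y}$. We may assume $\eta<\min\{1/(2J),1/k_{\min}\}$, since otherwise $y\lesssim x$. We may also assume $\eta y\le k_{\max}$, since otherwise $k_{\max}\lesssim\sqrt{xy}\lesssim x/\delta$. The interval $[x/\eta,\eta y]$ then lies in $[k_{\min},k_{\max}]$, and on it all angles are at most $\eta$ in modulus.

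Write $P$ as a product by (3.5), drop the signs, and permute the factors cyclically so that $\operatorname{diag}(1,c_{a_1})$ acts first. The result $P'$ is a contraction with the same spectral radius as $P$. Replace by $I$ the diagonal factors of the parameters that are at least $y$. This gives a matrix $P''$ with $\|P'-P''\|\le2J/y$.

Now follow $e_1=(1,0)^T$ through the factors of $P''$. The first factor leaves it unchanged. Each rotation adds an angle $\psi_j$ to its polar angle, which therefore stays below $2J\eta<1$ in modulus. Each remaining diagonal factor is $\operatorname{diag}(1,c)$ with $1/2\le c<1$. By the concavity of $\arctan$, it multiplies the polar angle by a number in $[1/2,1]$. The polar angle of $P''e_1$ is thus a continuous function

$$\vartheta(k)=\sum_jw_j(k)\psi_j(k),\qquad2^{-J}\le w_j\le2.$$

At $k=x/\eta$ the angle of $x$ is at most $-\eta/2$, while the positive angles are at most $4^{-J-1}\eta$. Hence $\vartheta(x/\eta)<0$, and in the same way $\vartheta(\eta y)>0$. At some $k$ in between, $P''e_1=\lambda e_1$ with $0<\lambda\le1$.

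Each diagonal factor after the first has $1-c^2\le4/a_2$, so it multiplies the squared length by at least $1-4(2J\eta)^2/a_2$. Therefore $1-\lambda\lesssim x/(a_2y)$. Lemma 3.3 gives

$$\delta/3\le\|e_1-P'e_1\|\lesssim(1+x/a_2)/y,$$

which proves (3.7).

By Lemma 3.2 with $x_0=\tau$, either $k_{\max}\lesssim\delta^{-1/2}$ and we are done, or the least large parameter is $O(1/\delta)$. Apply (3.7) repeatedly, starting from that parameter. As long as the second alternative holds, we get $a_2\lesssim1/\delta$, then $a_3\lesssim1/\delta$, and then $a_i\lesssim\delta^{2-i}$ for $i\ge3$. If the first alternative occurs, it does so with $x\lesssim\delta^{2-J}$, and the lemma follows. Otherwise $a_J\lesssim\delta^{2-J}$, and Lemma 3.2 with $x_0=2a_J$ gives $k_{\max}\lesssim a_J/\delta$. ∎

For cycles with two reflections we need the spectral radius to first order.

**LEMMA 3.5.** Let a cycle have exactly two small parameters $a,a'$, and large parameters $\beta_1\le\dots\le\beta_L$ with angles $\psi_1,\dots,\psi_L$ at a frequency $k\ge k_{\min}$. Suppose that, as $t\to0$, the numbers $a$, $a'$, $1/\beta_1$ and all $\psi_i$ are $O(t)$, and that $1/\beta_i=O(t^2)$ for $i\ge2$. Put

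$$\gamma=a+a'+\frac1{\beta_1},\qquad\gamma_1=\begin{cases}2/\beta_1,&k<\beta_1,\\0,&k\ge\beta_1,\end{cases}\qquad\theta=2\sum_i\sigma_i\psi_i,$$

where $\sigma_i=-1$ if $\beta_i$ is applied between the two small parameters and $\sigma_i=1$ otherwise. Then

$$1-\rho(P(k))=\gamma-\sqrt{\max\{0,(\gamma-\gamma_1)^2-\theta^2\}}+O(t^{3/2}).\tag{3.8}$$

In particular, $1-\rho(P(k))\le\gamma_1+|\theta|+O(t^{3/2})$.

PROOF. By (3.3), $T_a=F(I-2aE_2)+O(t^2)$, and likewise for $a'$. By (3.5),

$$\pm T_{\beta_i}=I+2\psi_iG-(2/\beta_i)E+O(t^2),$$

with $E=E_1$ if $\beta_i>k$ and $E=E_2$ otherwise. Since $F$ commutes with $E_1,E_2$ and $FGF=-G$,

$$\pm P=I-Z,\qquad Z=\begin{bmatrix}\gamma_1&\theta\\-\theta&2\gamma-\gamma_1\end{bmatrix}+O(t^2).$$

The eigenvalues of the real matrix $Z$ are $\gamma\pm\sqrt{(\gamma-\gamma_1)^2-\theta^2+O(t^3)}+O(t^2)$. Since $|1-\lambda|=1-\operatorname{Re}\lambda+O(t^2)$ for $\lambda=O(t)$, we obtain (3.8). The last claim holds because the square root in (3.8) is at least $\gamma-\gamma_1-|\theta|$. ∎

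We can now construct the cycle. For $J\ge4$ define

$$\delta_J=4\Big(\frac{1+k_{\min}}{4k_{\max}}\Big)^{1/(2J-4)}.\tag{3.9}$$

**LEMMA 3.6.** Let $J\ge4$, $L=J-2$ and $t=\delta_J$, and put

$$\beta_i=\frac{2(1+k_{\min})}{t}\Big(\frac4t\Big)^{2i-2}\quad(1\le i\le L),\qquad a=\frac12\Big(t-\frac1{\beta_1}\Big).$$

Then the cycle

$$\beta_1,\beta_3,\beta_5,\dots,\ a,\ \beta_2,\beta_4,\beta_6,\dots,\ a\tag{3.10}$$

satisfies $\rho(P(k))\le1-t+O(t^{3/2})$, uniformly for $k_{\min}\le k\le k_{\max}$.

PROOF. In the notation of Lemma 3.5, $\gamma=t$ and $\theta=2\sum(-1)^{i-1}\psi_i$. Also $D=1-2t+O(t^2)$ and $k_{\max}=2\beta_L/t$. By (3.4), $P(k)=\pm R(\theta)+O(t)$ for all $k$.

Let $s$ be the sum of $|\psi_i|$ over the one or two $\beta_i$ adjacent to $k$. All other $\psi_i$ are $O(t^2)$, and two adjacent terms enter $\theta$ with the same sign. Hence $|\theta|=2s+O(t^2)$. We claim that

$$|\gamma-\gamma_1|-O(t^2)\le2s\le\pi/2+O(t^2).$$

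If $k<\beta_1$, then $k_{\min}/\beta_1\le\tan s\le1$, while $\gamma-\gamma_1=2k_{\min}/\beta_1$. If $k\ge\beta_1$, then $\gamma-\gamma_1=t$, and there are two cases. For $k\ge\beta_L$ we have $\tan s=\beta_L/k\in[t/2,1]$. For $\beta_i\le k<\beta_{i+1}$, the numbers $X=\beta_i/k$ and $Y=k/\beta_{i+1}$ lie in $(0,1]$ and have product $t^2/16$, so

$$\tan s=\frac{X+Y}{1-XY}\in[t/2,\ 1+O(t^2)].$$

This proves the claim.

Since $P=\pm R(\theta)+O(t)$, there is a constant $C$ such that $P$ has nonreal eigenvalues whenever $s\ge Ct$. In that case $\rho(P)=\sqrt D=1-t+O(t^2)$. If $s<Ct$, then Lemma 3.5 applies, and the claim gives $(\gamma-\gamma_1)^2-\theta^2\le O(t^3)$. The result follows from (3.8). ∎

**THEOREM 3.7.** Let $k_{\min}>0$ be fixed and $k_{\max}\to\infty$. For $J=1,2,3$ we have $1-\rho_J^*\asymp k_{\max}^{-1/2}$. For each fixed $J\ge4$,

$$\rho_J^*=1-\delta_J+O(\delta_J^{3/2}),$$

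with $\delta_J$ given by (3.9), and the cycle (3.10) attains this expansion.

PROOF. Lemma 3.2 with $x_0=\tau$ gives $k_{\max}\lesssim\tau(\delta\tau)^{-r-1/2}$, where $r$ is at most the number of large parameters. That is,

$$k_{\max}\lesssim\delta^{-1/2}\ \text{ if }r=0,\qquad k_{\max}\lesssim\delta^{-2r}(\delta/\tau)^{r-1/2}\ \text{ if }r\ge1.\tag{3.11}$$

In particular, $\delta\to0$ uniformly over all cycles of length $J$.

For $J=3$, either Lemma 3.4 applies or $r\le1$, and in both cases $k_{\max}\lesssim\delta^{-2}$. Since $T_\alpha\to I$ as $\alpha\to\infty$, we have $\rho_3^*\le\rho_2^*\le\rho_1^*$. Finally, $1-\rho_1^*\asymp k_{\max}^{-1/2}$ for every fixed $k_{\min}>0$ by [5, Theorems 3.8 and 3.12]. This proves the first assertion.

Let $J\ge4$ and $L=J-2$. In view of Lemma 3.6, it remains to show that every cycle with $\delta\ge\delta_J/2$ has $\delta\le\delta_J+O(\delta_J^{3/2})$. Such a cycle satisfies $k_{\max}\gtrsim\delta^{-2L}$. Since $J-1<2L$, Lemma 3.4 shows that it has at least two small parameters when $k_{\max}$ is large enough. Thus $r\le L$, and (3.11) forces $r=L$ and $\tau\asymp\delta$.

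There are therefore exactly two small parameters, and both are $O(\delta)$ by (3.6). By Lemma 3.2, the large parameters $\beta_1<\dots<\beta_L$ satisfy

$$\beta_1\lesssim\delta^{-1},\qquad\beta_{i+1}/\beta_i\lesssim\delta^{-2},\qquad k_{\max}/\beta_L\lesssim\delta^{-1}.$$

The product of the left-hand sides is $k_{\max}\gtrsim\delta^{-2L}$, so each of these bounds also holds in reverse, up to a constant.

Consequently Lemma 3.5 applies with $t=\delta$ at $k=k_{\min}$, at each $k=\sqrt{\beta_i\beta_{i+1}}$, and at $k=k_{\max}$. Its last inequality shows that each of the numbers

$$\frac{2(1+k_{\min})}{\beta_1},\qquad4\sqrt{\frac{\beta_i}{\beta_{i+1}}}\quad(1\le i<L),\qquad\frac{2\beta_L}{k_{\max}}$$

is at least $\delta(1-O(\delta^{1/2}))$. Multiplying the first, the last, and the squares of the others gives

$$\delta^{2L}\big(1-O(\delta^{1/2})\big)\le\frac{4\cdot16^{L-1}(1+k_{\min})}{k_{\max}}=\delta_J^{2L}.$$

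This is the required bound. ∎

We turn to (3.2), where the number of parameters may grow with $k_{\max}$. The facts we use about elliptic functions can be found in [19, Chapters 21 and 22]. The function $\nu$ in (1.2) is continuous and strictly decreasing, and $\nu(\varepsilon)=(2/\pi^2)\log(4/\varepsilon)+o(1)$ as $\varepsilon\to0$. Landen's transformation gives

$$\nu(\varepsilon^2)=2\nu\Big(\frac{2\varepsilon}{1+\varepsilon^2}\Big)<2\nu(\varepsilon).\tag{3.12}$$

The lower bound combines an indefinite form, as in the theory of $J$-contractive matrix functions, with Gonchar's capacity estimate for rational functions [13].

**LEMMA 3.8.** Fix $0<\varepsilon<1$. If a sequence of $N$ parameters gives $\|P(k)\|\le\varepsilon$ on $[k_{\min},k_{\max}]$, then $N\ge(\nu(\varepsilon)-o(1))\log k_{\max}$. If moreover all parameters are at least 1, then $N\ge(\nu(\varepsilon^2)-o(1))\log k_{\max}$.

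PROOF. We may assume $N=O(\log k_{\max})$. Fix $\varepsilon_1\in(\varepsilon,1)$ and put $\Lambda=\max\{k_{\min},2N/(\varepsilon_1-\varepsilon)\}$. Then $\Lambda>1$ and $\log\Lambda=o(\log k_{\max})$.

In $P(k)$, replace $T_\alpha$ by $-\operatorname{diag}(1,c_\alpha)$ if $\alpha\le\Lambda$, and by

$$R(2\phi)=\frac{(\alpha-S)^2}{\alpha^2+k^2}=\frac1{\alpha^2+k^2}\begin{bmatrix}\alpha^2-k^2&-2\alpha k\\2\alpha k&\alpha^2-k^2\end{bmatrix}$$

if $\alpha>\Lambda$. For $k\ge\Lambda^2$, each replacement costs at most $2/\Lambda$, by (3.4) and (3.5). The (1,1) entry of the new product is even in $k$. It is thus a real rational function $\chi(z)$ of $z=k^2$, of degree at most $N$, and

$$|\chi(z)|\le\varepsilon_1\quad\text{for }\Lambda^4\le z\le k_{\max}^2.$$

For imaginary $k$ other than a pole, $R(2\phi)$ preserves the form $|v_1|^2-|v_2|^2$, and the diagonal factors do not decrease it. Applying the product to $e_1$ shows that $|\chi(z)|\ge1$ for $z<0$.

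For $0<\kappa<1$, let $V_\kappa$ be the continuous function on the Riemann sphere that equals 0 on $[-\kappa,\kappa]$, equals 1 at real $w$ with $|w|\ge1$, and is harmonic elsewhere. The map $w=\kappa\operatorname{sn}(\zeta,\kappa)$ takes the rectangle $|\operatorname{Re}\zeta|<\mathrm K$, $0<\operatorname{Im}\zeta<\mathrm K'$ onto the upper half-plane, and it turns $V_\kappa$ into $\operatorname{Im}\zeta/\mathrm K'$. The Dirichlet integral of $V_\kappa$ is therefore $4\mathrm K/\mathrm K'=4/(\pi\nu(\kappa))$. By conformal invariance, that of $V_{\varepsilon_1}\circ\chi$ is at most $4N/(\pi\nu(\varepsilon_1))$.

On every circle $|z|=t$ with $\Lambda^4\le t\le k_{\max}^2$, the function $V_{\varepsilon_1}\circ\chi$ rises from 0 to 1 along each of two half circles. By the Cauchy–Schwarz inequality, its Dirichlet integral is at least $(2/\pi)\log(k_{\max}^2/\Lambda^4)$. Hence

$$N\ge\nu(\varepsilon_1)\log(k_{\max}/\Lambda^2),$$

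and letting $\varepsilon_1\downarrow\varepsilon$ proves the first assertion.

Now suppose all $c_\alpha\ge0$, and let $z=is$ with $s>0$. Follow $e_1$ through the modified product, writing each vector as a multiple of $(1,kw)^T$. A diagonal factor replaces $w$ by $c_\alpha w$. A factor $\alpha-S$ replaces $w$ by $(1+\alpha w)/(\alpha-zw)$, which is a positive multiple of

$$\alpha+\alpha^2w+is\bar w+i\alpha s|w|^2.$$

So $w$ stays in the closed first quadrant. The diagonal factors preserve the modulus of the first component, and $R(2\phi)$ multiplies that component by $(\alpha^2-z-2\alpha zw)/(\alpha^2+z)$. This numerator has real part at least $\alpha^2$ and imaginary part at most $-s$. Therefore $|\chi(is)|\ge1$, and by conjugation $|\chi(-is)|\ge1$.

Put $\kappa=2\varepsilon_1/(1+\varepsilon_1^2)$. Define $V(w)=V_\kappa(2w/(1+w^2))$ for $|w|<1$, and $V(w)=1$ otherwise. Then $V$ vanishes on $[-\varepsilon_1,\varepsilon_1]$ and has the same Dirichlet integral as $V_\kappa$. The function $V\circ\chi$ rises from 0 to 1 along two quarter circles, which doubles the lower estimate. Thus $N\ge2\nu(\kappa)\log(k_{\max}/\Lambda^2)$, and (3.12) completes the proof. ∎

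The matching construction rests on a classical identity.

**LEMMA 3.9.** Let $0<\kappa<1$ and $\omega=1/\nu(\kappa)$, and define

$$\Theta_\infty(\xi)=2\sum_{j\ge0}(-1)^j\arctan e^{\xi-j\omega}-2\sum_{j<0}(-1)^j\arctan e^{j\omega-\xi}.$$

Then $|\cos\Theta_\infty(\xi)|\le\kappa$ for all real $\xi$.

PROOF. Use elliptic functions of modulus $\kappa$, and put $\zeta=2\mathrm K'\xi/\pi$. Then

$$\Theta_\infty'(\xi)=\sum_{j\in\mathbb Z}(-1)^j\operatorname{sech}(\xi-j\omega)=\frac{2\kappa\mathrm K'}{\pi}\operatorname{cn}\zeta.$$

To verify the second equality, note that both sides change sign when $2\mathrm K$ or $2i\mathrm K'$ is added to $\zeta$. Modulo these shifts, each has one simple pole, at $\xi=i\pi/2$, with residue $-i$. Their difference vanishes by Liouville's theorem. Since $\Theta_\infty(0)=\pi/2$, integration gives $\Theta_\infty=\pi/2+\arcsin(\kappa\operatorname{sn}\zeta)$. ∎

**THEOREM 3.10.** For fixed $k_{\min}>0$ and $0<\varepsilon<1$,

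$$\lim_{k_{\max}\to\infty}\frac{N^*(\varepsilon)}{\log k_{\max}}=\nu(\varepsilon).$$

PROOF. Lemma 3.8 gives the lower bound. For the upper bound, fix $\kappa\in(0,\varepsilon)$ and let $\omega=1/\nu(\kappa)$ and $L=\lceil\omega^{-1}\log k_{\max}\rceil$. With a constant $\Lambda>1$ to be chosen, put $\beta_j=\Lambda e^{j\omega}$ for $0\le j<L$. Use the sequence

$$1,\ \ \beta_0,\beta_2,\beta_4,\dots,\ \ 1/\Lambda,\ \ \beta_1,\beta_3,\beta_5,\dots,\ \ \underbrace{1,\dots,1}_{n_0}.$$

Let $\Lambda^2\le k\le k_{\max}$. By (3.5), $T_1=-E_1+O(1/k)$. Together with (3.4), this shows that the product of the first $L+3$ factors is

$$E_1FR(\Theta)E_1+O(1/\Lambda),\qquad\Theta=2\sum_{j=0}^{L-1}(-1)^j\arctan(k/\beta_j),$$

with a constant that depends only on $\omega$. The sum $\Theta$ differs from $\Theta_\infty(\log(k/\Lambda))$ by two alternating tails, each at most $2/\Lambda$. Lemma 3.9 gives $\|P(k)\|\le\kappa+O(1/\Lambda)$, and we fix $\Lambda$ so that this is at most $\varepsilon$.

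For $k_{\min}\le k\le\Lambda^2$ we use the last $n_0$ steps. The matrix $T_1$ has rank one and trace $(1-k^2)/(1+k^2)$, so

$$\|T_1^{n_0}\|\le\Big|\frac{1-k^2}{1+k^2}\Big|^{n_0-1}\le\varepsilon$$

for some $n_0$ independent of $k_{\max}$. Hence $N^*(\varepsilon)\le\nu(\kappa)\log k_{\max}+O(1)$. Now let $\kappa\uparrow\varepsilon$. ∎

**COROLLARY 3.11.** For the Poisson equation in $d$ dimensions, take $k_{\max}=\pi\sqrt d/h$ and keep $k_{\min}$ fixed. For fixed $J\ge4$, the optimal convergence factor per step is

$$(\rho_J^*)^{1/J}=1-\frac4J\Big(\frac{(1+k_{\min})h}{4\pi\sqrt d}\Big)^{1/(2J-4)}+O\big(h^{3/(4J-8)}\big).$$

For fixed $\varepsilon\in(0,1)$ we have $N^*(\varepsilon)\sim\nu(\varepsilon)\log(1/h)$ as $h\to0$.

PROOF. Substitute the value of $k_{\max}$ in Theorems 3.7 and 3.10. ∎

In particular, four parameters already replace $h^{1/2}$ by $h^{1/4}$. The upper bounds apply to any discretization with $A=I$ whose singular values lie in $[k_{\min},k_{\max}]$.

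## 4 Variable coefficients.

We now consider all systems (1.1), of any size, in which the eigenvalues of $A$ lie in $[\mu_{\min},\mu_{\max}]$, with $\mu_{\min}>0$, and the singular values of $B$ lie in $[k_{\min},k_{\max}]$. This class covers anisotropic and discontinuous diffusion coefficients. It admits no reduction to $2\times2$ blocks, since $A$ need not commute with $B^*B$.

Dividing the system and the parameters by $\mu_{\max}$, we assume $\mu_{\max}=1$. Writing (2.3) as $(I-\mathcal H/\alpha)\,\mathcal U_\alpha(I+\mathcal H/\alpha)^{-1}$, we see that

$$\|\mathcal R_\alpha\|\le1,\qquad\|\mathcal R_\alpha-\mathcal U_\alpha\|\le2/\alpha\qquad(\alpha\ge1).\tag{4.1}$$

Let $\mathcal E_1,\mathcal E_2$ be the projectors onto the two block components, and let $\Sigma=(BB^*)^{1/2}$. Let $\Pi_\Lambda$ be the orthogonal projector onto the vectors $(0,p)$ with $p$ in the spectral subspace of $\Sigma$ for $[\Lambda,\infty)$.

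The first lemma shows that repeated steps with $\alpha=1$ remove everything except such vectors. Its proof is the usual monotonicity argument for estimates of Katznelson–Tzafriri type [15].

**LEMMA 4.1.** For $\Lambda\ge1$ and $j\ge1$,

$$\|(I-\Pi_\Lambda)\mathcal R_1^j\|\le C_\Lambda j^{-1/4},\qquad\|\mathcal R_1^j\mathcal E_1\|\le Cj^{-1/4},\qquad\|(\mathcal R_1^j-(-1)^j)\Pi_\Lambda\|\le\frac{4j}\Lambda.$$

Here $C$ depends only on $\mu_{\min}$ and $k_{\min}$, and $C_\Lambda$ only on these and $\Lambda$.

PROOF. Write $\mathcal R=\mathcal R_1=\operatorname{diag}(X,I)\,\mathcal U_1\operatorname{diag}(Y,I)$, where $X=I-A$ and $Y=(I+A)^{-1}$. Both $X$ and $Y$ have norm at most $\sigma=1/(1+\mu_{\min})<1$. With $Z=2(I+BB^*)^{-1}$ and $W=B^*Z$,

$$\mathcal U_1(0,p)=(-Wp,\ Zp-p),\qquad(I+\mathcal R)(0,p)=(-XWp,\ Zp).\tag{4.2}$$

In particular $\|(I+\mathcal R)\Pi_\Lambda\|\le4/\Lambda$, and telescoping gives the third estimate.

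For $\mathbf r=(v,p)$ put $|\mathbf r|=\|v\|+\|Wp\|$, and let $v'$ be the first component of $\mathcal U_1(Yv,p)$. By (4.2), $\|Wp\|\le\|v\|+\|v'\|$. Also

$$\|\mathbf r\|^2-\|\mathcal R\mathbf r\|^2\ge(1-\sigma^2)\big(\|v\|^2+\|v'\|^2\big).$$

Using (4.2) once more, with $\|Zp\|\le\|Wp\|/k_{\min}$, we obtain

$$|\mathbf r|^2\le\frac5{1-\sigma^2}\big(\|\mathbf r\|^2-\|\mathcal R\mathbf r\|^2\big),\qquad\|(I+\mathcal R)\mathbf r\|\le\Big(2+\frac1{k_{\min}}\Big)|\mathbf r|.\tag{4.3}$$

Let $\|\mathbf r\|=1$. The numbers $\|(I+\mathcal R)\mathcal R^j\mathbf r\|$ do not increase with $j$, and by (4.3) the sum of their squares is bounded. They are therefore $O(j^{-1/2})$. Since

$$\|\mathcal R^j\mathbf r\|^2-\|\mathcal R^{j+1}\mathbf r\|^2\le2\|(I+\mathcal R)\mathcal R^j\mathbf r\|,$$

the first inequality of (4.3) gives $|\mathcal R^j\mathbf r|=O(j^{-1/4})$. The first estimate follows, because $\|Wp\|=\|2\Sigma(I+\Sigma^2)^{-1}p\|$ and $2k/(1+k^2)$ is bounded below for $k_{\min}\le k\le\Lambda$.

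We also have $\|\mathcal E_1\mathcal R^j\|=O(j^{-1/4})$. The adjoint $\mathcal R^*$ has the same form as $\mathcal R$, with $X,Y$ interchanged and $B$ replaced by $-B$. Applying this bound to $\mathcal R^*$ gives the second estimate. ∎

The second lemma is a version of the classical ADI estimate [18] in which the parameters are distributed over $q$ groups.

**LEMMA 4.2.** Let $0<\kappa<1$, $\omega=1/\nu(\kappa^2)$, and $\beta_j=\Lambda_0e^{j\omega}$ for $0\le j<L$. For $1\le s\le q$ put

$$\Theta_s(k)=2\sum_{j\equiv s\ (\mathrm{mod}\ q)}\arctan(k/\beta_j).$$

If $\xi=\log(k/\Lambda_0)$ satisfies $q\le\xi/\omega\le L-1-q$, then

$$\prod_{s=1}^q|\cos\Theta_s(k)|\le\kappa+O(e^{-q\omega/2}),$$

with a constant that depends only on $\omega$.

PROOF. Let $Q$ consist of the $q$ integers nearest to $\xi/\omega$. It contains one index from each group. For $j\notin Q$, the term $2\arctan(k/\beta_j)$ is within $2e^{-|\xi-j\omega|}$ of $0$ or $\pi$, and these errors add up to $O(e^{-q\omega/2})$. Moreover $|\cos(2\arctan(k/\beta_j))|=\tanh|\xi-j\omega|$. Up to $O(e^{-q\omega/2})$, the product is therefore $\prod_{j\in Q}\tanh|\xi-j\omega|$, and hence also

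$$\prod_{j\in\mathbb Z}\tanh|\xi-j\omega|.$$

This function of $\xi$ has period $\omega$. On $(0,\omega)$ it is log-concave and symmetric about $\omega/2$, so its maximum is $\prod_{j\ge1}\tanh^2((j-\frac12)\omega)$. By Jacobi's product formulas, this equals $\vartheta_4(0)/\vartheta_3(0)$ at the nome $e^{-\omega}$, which is the square root of the complementary modulus. Since $\omega=1/\nu(\kappa^2)$, that modulus is $\kappa^2$. ∎

**THEOREM 4.3.** Fix $0<\mu_{\min}\le\mu_{\max}$, $k_{\min}>0$ and $0<\varepsilon<1$, and let $k_{\max}\to\infty$. There is a sequence of

$$N=(\nu(\varepsilon^2)+o(1))\log k_{\max}$$

parameters, all at least $\mu_{\max}$, such that (2.1) satisfies

$$\|\mathbf b-\mathcal A\mathbf x^N\|\le\varepsilon\,\|\mathbf b-\mathcal A\mathbf x^0\|$$

for every system in the class and every $\mathbf x^0$. The constant $\nu(\varepsilon^2)$ is optimal among sequences with all parameters at least $\mu_{\max}$. Every positive sequence with this residual bound has length at least $(\nu(\varepsilon)-o(1))\log k_{\max}$.

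PROOF. We again take $\mu_{\max}=1$. Fix $\kappa\in(0,\varepsilon)$ and use the parameters of Lemma 4.2, with $\Lambda_0\ge1$ and $L=\lceil\omega^{-1}\log k_{\max}\rceil+q+1$. Put $\Lambda=\Lambda_0e^{q\omega}$, so that the lemma holds for $\Lambda\le k\le k_{\max}$. The sequence starts with $n_0$ steps with $\alpha=1$. Then, for $s=1,\dots,q$, it runs through the parameters of group $s$ and takes $n_1$ more steps with $\alpha=1$.

By (4.1), all these steps are contractions for the residual, and replacing every $\mathcal R_{\beta_j}$ by $\mathcal U_{\beta_j}$ costs at most $2/(\Lambda_0(1-e^{-\omega}))$ in total. By Lemma 4.1, inserting $\Pi_\Lambda$ after the first $n_0$ steps costs at most $C_\Lambda n_0^{-1/4}$.

Let $\mathcal W_s$ be the product of the $\mathcal U_{\beta_j}$ in group $s$. It does not involve $A$, and on each $2\times2$ block of $\mathcal S$ it is the rotation $R(\Theta_s(k))$. Hence $\mathcal C_s=\mathcal E_2\mathcal W_s\Pi_\Lambda$ maps the range of $\Pi_\Lambda$ into itself and acts there as $\cos\Theta_s(\Sigma)$. Splitting $\mathcal W_s\Pi_\Lambda=\mathcal E_1\mathcal W_s\Pi_\Lambda+\mathcal C_s$ and using Lemma 4.1, we get

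$$\|\mathcal R_1^{n_1}\mathcal W_s\Pi_\Lambda-(-1)^{n_1}\mathcal C_s\|\le Cn_1^{-1/4}+4n_1/\Lambda.$$

Lemma 4.2 bounds $\|\mathcal C_q\cdots\mathcal C_1\|$. Altogether, the residual is reduced by a factor of at most

$$\kappa+O(e^{-q\omega/2})+\frac{qC}{n_1^{1/4}}+\frac{4qn_1}{\Lambda}+\frac{2}{\Lambda_0(1-e^{-\omega})}+\frac{C_\Lambda}{n_0^{1/4}}.$$

Choose $q$, $n_1$, $\Lambda_0$ and $n_0$, in this order, to make this at most $\varepsilon$. None of them depends on $k_{\max}$, so the length is

$$L+n_0+qn_1=\nu(\kappa^2)\log k_{\max}+O(1).$$

Letting $\kappa\uparrow\varepsilon$ proves the upper bound.

For the lower bounds, note that the class contains the systems with $A=1$ and $B=k$, for all $k\in[k_{\min},k_{\max}]$. For $k>1$, the matrix $H+S$ has condition number at most $(k+1)/(k-1)$. By (2.3), the residual bound implies $\|P(k)\|\le\varepsilon(k+1)/(k-1)$. Given $\varepsilon_1\in(\varepsilon,1)$, we therefore have $\|P(k)\|\le\varepsilon_1$ on $[k_0,k_{\max}]$ for some fixed $k_0$. Apply Lemma 3.8 on this interval and let $\varepsilon_1\downarrow\varepsilon$. ∎

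Suppose that $\mu_{\min}$, $\mu_{\max}$ and $k_{\min}$ are independent of $h$ and that $k_{\max}=O(1/h)$. Repeating the sequence for $\varepsilon=1/2$ then reduces the residual by any factor $\varepsilon\le1/2$ in $O(\log(1/h)\log(1/\varepsilon))$ steps, and the residual norm never increases along the way.

## 5 Conclusions.

The exponent $1/2$ found in [5] is the best possible for cycles of at most three parameters, and only for those. For the Poisson model, a cycle of fixed length $J\ge4$ has optimal exponent $1/(2J-4)$, and unrestricted sequences need a number of steps logarithmic in $1/h$. The leading constant is sharp in both cases. The logarithmic count persists for variable coefficients.

Some questions remain. Theorem 3.7 is proved only for $A=I$. For general $A$ and unrestricted positive parameters, Theorem 4.3 places the optimal constant between $\nu(\varepsilon)$ and $\nu(\varepsilon^2)$, which differ by a factor less than two, but does not determine it. The lower-order terms in that theorem depend on the spectral bounds and have not been optimized.

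Finally, the results are asymptotic, and we report no numerical experiments. They count steps rather than arithmetic operations. A step with $\alpha=O(1)$ requires a solve with $BB^*+\alpha^2I$, which is comparable to a constant-coefficient Poisson solve. The effect of solving these systems inexactly has still to be analyzed.

## REFERENCES

1. Z.-Z. Bai, *Optimal parameters in the HSS-like methods for saddle-point problems*, Numer. Linear Algebra Appl., 16 (2009), pp. 447–479.
2. Z.-Z. Bai and G. H. Golub, *Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems*, IMA J. Numer. Anal., 27 (2007), pp. 1–23.
3. Z.-Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.
4. Z.-Z. Bai, G. H. Golub, and J.-Y. Pan, *Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems*, Numer. Math., 98 (2004), pp. 1–32.
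5. M. Benzi, M. J. Gander, and G. H. Golub, *Optimization of the Hermitian and skew-Hermitian splitting iteration for saddle-point problems*, BIT, 43 (2003), pp. 881–900.
6. M. Benzi and G. H. Golub, *A preconditioner for generalized saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 20–41.
7. D. C. Brown, *Alternating-direction iterative schemes for mixed finite element methods for second order elliptic problems*, Thesis, University of Chicago, 1982.
8. Yu. V. Bychenkov, *Optimization of the generalized method of Hermitian and skew-Hermitian splitting iterations for solving symmetric saddle-point problems*, Zh. Vychisl. Mat. Mat. Fiz., 46 (2006), pp. 983–995.
9. S. Darlington, *Realization of a constant phase difference*, Bell System Tech. J., 29 (1950), pp. 94–104.
10. E. B. Davies and B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory, 141 (2006), pp. 189–213.
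11. M. J. Gander and G. H. Golub, *A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on h*, in Proceedings of the Fourteenth International Conference on Domain Decomposition Methods, 2002.
12. E. S. Gawlik and Y. Nakatsukasa, *Zolotarev's fifth and sixth problems*, arXiv:2011.10877, 2020.
13. A. A. Gonchar, *Zolotarev problems connected with rational functions*, Math. USSR-Sb., 7 (1969), pp. 623–635.
14. N. Huang, *Variable-parameter HSS methods for non-Hermitian positive definite linear systems*, Linear Multilinear Algebra, 70 (2022).
15. Y. Katznelson and L. Tzafriri, *On power bounded operators*, J. Funct. Anal., 68 (1986), pp. 313–328.
16. D. W. Peaceman and H. H. Rachford, Jr., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.
17. V. Simoncini and M. Benzi, *Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 377–389.
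18. E. L. Wachspress, *Iterative Solution of Elliptic Systems*, Prentice-Hall, Englewood Cliffs, NJ, 1966.
19. E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, 1927.
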